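\documentclass[journal,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\rank}{rank}
\renewcommand{\Re}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\renewcommand{\paragraph}[1]{\smallskip\noindent\textbf{#1.} }

\title{On a direct proof of exact recovery\\ for a class of robust estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the estimation of a parameter matrix from data containing gross errors by minimizing a sum of norms of the residuals. Bako proved that the true matrix is the only minimizer whenever the number of gross errors is below $(1+1/\xi)/2$, where $\xi$ is a computable characteristic of the regressors. His proof goes through a recovery criterion of nullspace type. We give a proof of a few lines which needs no such criterion: it examines the one sample at which two candidate models disagree most, and applies the identity $|a-b|=a+b-2\min(a,b)$. The same two steps yield his error bounds under dense noise, with the same constants. We also show that every convex loss in his class is a norm, which removes one term from his general error bound.
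\end{abstract}

\section{Introduction}
Measurements collected for system identification often contain a few samples that are simply wrong, because a sensor has failed or a packet has been corrupted. One such sample can move a least squares estimate arbitrarily far. An estimator that minimizes the sum of the unsquared residual norms behaves quite differently: if the wrong samples are few and the others are exact, it returns the true parameters.

To rely on this property, one has to know how many wrong samples a given experiment can tolerate. Bako \cite{Bako17} gave an answer that can be evaluated by linear programming and holds for any number of outputs and any norm. The purpose of this note is to prove his result more simply.

\section{The robust regression problem}
Let the outputs $y_t\in\Re^m$ and the regressors $x_t\in\Re^n$ be related by $y_t=A^ox_t+e_t+f_t$ for $t\in\I\triangleq\{1,\ldots,N\}$. Arranging the samples as columns gives
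\begin{equation}\label{eq:model}
Y=A^oX+E+F.
\end{equation}
The dense noise $E$ is thought of as small. The sparse noise $F$ has few nonzero columns, called outliers, whose size is unrestricted.

\paragraph{Problem}
Only $(Y,X)$ is observed. We want a checkable limit on the number of outliers under which $A^o\in\Re^{m\times n}$ is recovered exactly if $E=0$, and with an error bound independent of the size of the outliers if $E\neq0$.

\paragraph{Relevant prior works}
The usual analysis is organized around a concentration ratio: the largest fraction of the norm of $\Lambda X$, over all $\Lambda\neq0$, that $d$ columns can carry. For the least absolute deviation (LAD) estimator this ratio governs the breakdown point \cite{He90,Ellis92} and exact recovery \cite{Flores13}. In compressed sensing it is the nullspace constant, which Juditsky and Nemirovski \cite{Juditsky11} bound by $d$ times its computable value for one column. Thresholds of the form $(1+1/\mu)/2$, with $\mu$ the mutual coherence, go back to \cite{Donoho03,Gribonval03}.

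The threshold considered here is due to Bako and Ohlsson \cite[Thm.~11]{Bako16} for the LAD estimator and to Bako \cite[Thm.~2]{Bako17} in general. The proof in \cite{Bako17}, the simplest we know of, has two stages. First, a separate theorem, obtained by splitting the loss between clean and corrupted samples, reduces recovery to the ratio being less than $1/2$. Second, the ratio is estimated by bounding the share of every column and summing over an arbitrary set of columns. Dense noise calls for another splitting argument and a comparison of its constant with the ratio. Later work on state estimation \cite{Kircher19} also proceeds through a ratio of this kind.

\paragraph{Contributions}
We prove the threshold theorem, in full generality, by one chain of scalar inequalities. The proof has no intermediate theorem, no concentration ratio, and no separate estimates of the loss on clean and corrupted samples. The error bounds of \cite{Bako17} are then read off the same chain, so that they no longer need an argument of their own. The original proof is already elementary, and the threshold is unchanged; the gain lies in the removal of these stages.

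The ingredients are not new. Inequality \eqref{eq:spread} below is Bako's column estimate \cite[Eq.~(14)]{Bako17}, which we reprove and need at one index only. Choosing the index of the largest entry is the classical device of diagonal dominance \cite{Taussky49}. The identity for $|a-b|$ is the one that expresses total variation through the overlap of two distributions. It replaces the two uses of the triangle inequality, one on each part of a partition, found in \cite{Bako17} and in \cite[Lemma~3.3]{Flores13}, the latter refining \cite{He90}. In effect, the minimum selects the best partition automatically.

\paragraph{Outline}
Section \ref{sec:class} recalls the estimators. Section \ref{sec:properties} contains the proof of the main theorem and then the error bounds. Section \ref{sec:special} deals with losses that are not norms, Section \ref{sec:example} works out an example, and Section \ref{sec:conclusion} concludes.

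\paragraph{Notations}
Sums over $t$ run over $\I$ unless otherwise indicated. For $I\subset\I$, we write $|I|$ for its cardinality and $X_I$ for the corresponding columns of $X$; a matrix without columns has loss zero. The symbol $\|\cdot\|_q$ stands for any fixed norm on $\Re^{m\times n}$.

\section{A class of robust estimators}\label{sec:class}
The estimators of \cite{Bako17} are the set-valued maps
\begin{equation}\label{eq:Psi}
\Psi(Y,X)=\argmin_{H\in\Re^{m\times n}}\varphi(Y-HX),
\end{equation}
where $\varphi$ is a nonnegative convex function on real matrices. It is required that, for some matrix norm $\ell$, some $\varepsilon\geq0$, and all $V,W$ of suitable sizes,
\begin{itemize}
\item[\textbf{P1.}] $\varphi([V\ \,W])=\varphi(V)+\varphi(W)$;
\item[\textbf{P2.}] $\varphi(V)\leq\varphi(V-W)+\ell(W)$;
\item[\textbf{P3.}] $\ell(V)-|I_\varepsilon^c(V)|\,\varepsilon\leq\varphi(V)\leq\ell(V)$, where $I_\varepsilon^c(V)$ indexes the columns $v_t$ of $V$ with $\ell(v_t)>\varepsilon$.
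\end{itemize}
The main theorem of \cite{Bako17} assumes $\varepsilon=0$. Then $\varphi=\ell$ is a norm and $\varphi(V)=\sum_t\varphi(v_t)$. We call such a loss a \emph{sum of norms}. The next observation, which the main theorem does not need, shows that the class has no other members.

\begin{lem}\label{lem:norm}
If $\varphi$ is convex and satisfies P3, then $\varphi=\ell$.
\end{lem}
\begin{proof}
We may assume $\varepsilon>0$. Given $V$, take $s\in(0,1]$ so small that $I_\varepsilon^c(sV)$ is empty. By P3, convexity and $\varphi(0)=0$,
\[
s\ell(V)=\varphi(sV)\leq s\varphi(V)\leq s\ell(V).\qedhere
\]
\end{proof}

\section{Properties of the robust estimators}\label{sec:properties}
Throughout this section, $\varphi$ is an arbitrary sum of norms.

\subsection{Exact recoverability}
\begin{definition}[\cite{Bako17}]
The matrix $X\in\Re^{n\times N}$ is \emph{self-decomposable} if it has rank $n$ and each column is a linear combination of the others. In that case we set
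\begin{equation}\label{eq:xi}
\xi(X)=\max_{k\in\I}\,\min\Big\{\|c\|_\infty:\ x_k=\sum_{t\neq k}c_tx_t\Big\}.
\end{equation}
\end{definition}
Since $X\neq0$, the number $\xi(X)$ is positive, and we put
\begin{equation}\label{eq:T}
T=\frac12\Big(1+\frac{1}{\xi(X)}\Big).
\end{equation}
We can now state and prove the main theorem.

\begin{thm}[{Exact recovery, \cite[Thm.~2]{Bako17}}]\label{thm:main}
Let $X$ be self-decomposable, $A\in\Re^{m\times n}$ and $Y\in\Re^{m\times N}$. If $Y-AX$ has $d<T$ nonzero columns, then $\Psi(Y,X)=\{A\}$.
\end{thm}
\begin{proof}
For $H\neq A$, put
\[
a_t=\varphi(y_t-Ax_t),\qquad b_t=\varphi(Hx_t-Ax_t),
\]
and let $b_k$ be the largest of the $b_t$. It is positive because $\rank(X)=n$. Write $x_k=\sum_{t\neq k}c_tx_t$ with $|c_t|\leq\xi(X)$. Applying $H-A$ and taking norms gives $b_k\leq\xi(X)\sum_{t\neq k}b_t$, that is,
\begin{equation}\label{eq:spread}
\sum_tb_t\geq2Tb_k.
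\end{equation}
Each $\min(a_t,b_t)$ is at most $b_k$, and at most $d$ of them are nonzero. Hence, starting from the triangle inequality,
\begin{align}
\varphi(Y-HX)&\geq\sum_t|a_t-b_t|\notag\\
&=\sum_ta_t+\sum_tb_t-2\sum_t\min(a_t,b_t)\label{eq:overlap}\\
&\geq\varphi(Y-AX)+2(T-d)b_k\notag\\
&>\varphi(Y-AX).\notag
\end{align}
Thus $A$ is the only minimizer.
\end{proof}

For later use, note that \eqref{eq:spread} and the lower bound \eqref{eq:overlap} hold for all $Y$, $A$ and $H$, whatever the value of $d$. Moreover, \eqref{eq:overlap} requires no assumption on $X$.

The recovery criterion that we have bypassed also follows from \eqref{eq:overlap}. We record it for completeness; the necessity part is the usual construction \cite{Flores13,Bako17}.

\begin{prop}[{\cite[Thm.~1]{Bako17}}]\label{prop:criterion}
Let $\rank(X)=n$ and $d\in\{0,\ldots,N\}$. The following are equivalent.
\begin{enumerate}
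\item[\emph{(i)}] $\Psi(Y,X)=\{A\}$ for all $A,Y$ such that $Y-AX$ has at most $d$ nonzero columns.
\item[\emph{(ii)}] $\max_{|I|=d}\,\max_{\Lambda\neq0}\,\varphi(\Lambda X_I)/\varphi(\Lambda X)<1/2$.
\end{enumerate}
\end{prop}
\begin{proof}
The maximum is attained, by homogeneity and compactness. Assume (ii), let $H\neq A$, and choose $I$ of size $d$ containing every $t$ with $a_t\neq0$. Then $2\sum_t\min(a_t,b_t)\leq2\sum_{t\in I}b_t<\sum_tb_t$, and \eqref{eq:overlap} gives (i). Conversely, given $I$ and $\Lambda\neq0$, let $Y$ equal $\Lambda X$ on $I$ and zero elsewhere. Then (i) with $A=0$ gives
$\varphi(\Lambda X_I)=\varphi(Y)<\varphi(Y-\Lambda X)=\varphi(\Lambda X)-\varphi(\Lambda X_I)$.
\end{proof}

\subsection{Estimation error induced by dense noise}
Let $(Y,X)$ obey \eqref{eq:model}, let $S^0\subset\I$ be any set with $F_{S^0}=0$, and let $S^c=\I\setminus S^0$. The error bounds of \cite{Bako17} are stated in terms of
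\begin{equation}\label{eq:constants}
\gamma=\inf_{\Lambda\neq0}\frac{\ell(\Lambda X_{S^0})-\ell(\Lambda X_{S^c})}{\|\Lambda\|_q},
\quad
\sigma=\inf_{\Lambda\neq0}\frac{\ell(\Lambda X)}{\|\Lambda\|_q}.
\end{equation}
Recall that $\ell=\varphi$ in this section. By compactness, $\sigma>0$ when $\rank(X)=n$.

\begin{thm}[{Error bounds, \cite[Thm.~3, Cor.~1]{Bako17}}]\label{thm:noise}
Let $A^\star\in\Psi(Y,X)$.
\begin{enumerate}
\item[\emph{(a)}] If $\gamma>0$, then $\|A^\star-A^o\|_q\leq2\varphi(E_{S^0})/\gamma$.
\item[\emph{(b)}] If $X$ is self-decomposable and $|S^c|<T$, then
\[
\|A^\star-A^o\|_q\leq\frac{2\varphi(E_{S^0})}{\sigma\,(1-|S^c|/T)}.
\]
\end{enumerate}
\end{thm}
\begin{proof}
Take $A=A^o$ and $H=A^\star$ in \eqref{eq:overlap}. The loss of $A^\star$ is at most $\varphi(Y-A^oX)=\sum_ta_t$, and $a_t=\varphi(e_t)$ on $S^0$. Therefore
\begin{equation}\label{eq:noise}
\sum_tb_t\leq2\sum_t\min(a_t,b_t)\leq2\varphi(E_{S^0})+2\sum_{t\in S^c}b_t.
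\end{equation}
Moving the last term to the left gives (a), by the definition of $\gamma$. By \eqref{eq:spread}, that term is at most $2|S^c|b_k\leq(|S^c|/T)\sum_tb_t$. Since $\sum_tb_t\geq\sigma\|A^\star-A^o\|_q$, this gives (b).
\end{proof}

Part (b) is exactly \cite[Cor.~1]{Bako17}, and for $m=1$ it contains the LAD bound \cite[Cor.~2]{Bako17}. Part (a) is \cite[Thm.~3]{Bako17} without its additional term proportional to $\varepsilon$; see \eqref{eq:general} below. By Lemma \ref{lem:norm}, both parts apply to the whole class of Section \ref{sec:class}.

\begin{rem}[A fractional count of outliers]
Let $X$ be self-decomposable, and suppose that $A^\star\in\Psi(Y,X)$ has largest prediction error $M=\max_t\varphi(A^\star x_t-A^ox_t)>0$. Then \eqref{eq:spread} and the first inequality of \eqref{eq:noise} give
\[
\sum_t\min\Big(1,\frac{\varphi(e_t+f_t)}{M}\Big)\geq T.
\]
So it takes at least $T$ outliers to cause an error $M$, where a disturbance smaller than $M$ counts as the corresponding fraction of an outlier.
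\end{rem}

\section{Discussions on losses that are not norms}\label{sec:special}
\subsection{Scenario when convexity is dropped}
Convexity is part of the definition in \cite{Bako17}, but the proof of Theorem 3 there does not use it. We check that this wider reading is covered too. The only change is that $a_t$ is increased by half the gap between $\ell$ and $\varphi$.

\begin{prop}\label{prop:general}
Let $(\varphi,\ell,\varepsilon)$ satisfy P1--P3, with $\varphi$ not necessarily convex. Let $S^0$ and $\gamma$ be as above, with $\gamma>0$. Then every $A^\star\in\Psi(Y,X)$ satisfies
\begin{equation}\label{eq:general}
\gamma\|A^\star-A^o\|_q\leq2\ell(E_{S^0})+\big|I_\varepsilon^c(Y_{S^0}-A^\star X_{S^0})\big|\,\varepsilon.
\end{equation}
\end{prop}
\begin{proof}
By P3, $\ell(V)=\lim_{s\to\infty}\varphi(sV)/s$, so $\ell$ inherits P1. Put $v_t=e_t+f_t$, $r_t=y_t-A^\star x_t$, and
\[
a_t=\ell(v_t),\quad b_t=\ell(v_t-r_t),\quad g_t=\ell(r_t)-\varphi(r_t).
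\]
Note that $v_t-r_t=(A^\star-A^o)x_t$. The difference $\varphi(r_t)-\varphi(v_t)$ is at least $-b_t$ by P2. It is also at least $b_t-2a_t-g_t$, because $\ell(r_t)\geq b_t-a_t$ and $\varphi(v_t)\leq a_t$. Hence
\[
\varphi(r_t)-\varphi(v_t)\geq b_t-2\min(a_t+g_t/2,\,b_t).
\]
The left-hand sides have a nonpositive sum. Bounding the minimum by its first argument on $S^0$ and by its second on $S^c$, as in \eqref{eq:noise}, we obtain
\begin{equation}\label{eq:gap}
\gamma\|A^\star-A^o\|_q\leq2\ell(E_{S^0})+\sum_{t\in S^0}g_t.
\end{equation}
Finally, P3 gives $g_t\leq\varepsilon$, with $g_t=0$ unless $\ell(r_t)>\varepsilon$.
\end{proof}

\subsection{The $\varepsilon$-insensitive loss}
Let $\ell$ be a sum of norms and $\varepsilon>0$. The loss $\varphi(V)=\sum_t\max(0,\ell(v_t)-\varepsilon)$ is listed in \cite[Eq.~(7)]{Bako17} as a member of the class, which may seem to contradict Lemma \ref{lem:norm}. In fact it violates P3 on any single column $v$ with $0<\ell(v)\leq\varepsilon$. The bound \eqref{eq:general} fails for it as well. Indeed, if $\rank(X)=n$, $E=F=0$ and $S^0=\I$, then every matrix close enough to $A^o$ is a minimizer for which the right-hand side of \eqref{eq:general} vanishes.

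The derivation of \eqref{eq:gap} remains valid, since it needs only P1 for $\varphi$ and $\ell$, P2, and $\varphi\leq\ell$. As $g_t\leq\varepsilon$, a correct bound for this loss is
\[
\gamma\|A^\star-A^o\|_q\leq2\ell(E_{S^0})+|S^0|\,\varepsilon.
\]

\section{An illustration}\label{sec:example}
The sample median shows that the constants above cannot be improved in general. Take $m=n=1$, $x_t=1$ for all $t$, $N$ even, and the absolute value as the norm. Then $\xi(X)=1/(N-1)$ and $T=N/2$. Let $A^o=0$, let half of the $y_t$ equal $1$, and let the others equal $0$, so that $\Psi(Y,X)=[0,1]$.

If all the ones are regarded as outliers, then $d=T$ and uniqueness fails. The strict inequality in Theorem \ref{thm:main} is therefore needed. Now attribute only $d<T$ of the ones to $F$, with $S^c$ their index set, and the rest to $E$. Then $\varphi(E_{S^0})=N/2-d$, $\gamma=N-2d$ and $\sigma=N$. Both bounds of Theorem \ref{thm:noise} equal $1$, which is the error of the minimizer $A^\star=1$.

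\section{Conclusions}\label{sec:conclusion}
Bako's threshold follows from comparing two multiples of the largest disagreement $b_k$ between a competing model and the true one. The total disagreement is at least $2Tb_k$, and each outlier can cancel at most $2b_k$ of it, so fewer than $T$ outliers cannot make the competitor optimal. Dense noise enters the same comparison through the terms $\min(a_t,b_t)$, which gives the error bounds.

\end{document}
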